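\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Approximating Correlation Clustering on General Graphs with a Ratio That Depends Only on the Optimal Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Ratio That Depends Only on the Optimal Clusters}
\institute{}
\maketitle

\begin{abstract}
In Correlation Clustering, some pairs of $n$ items are labeled as similar or dissimilar, and we look for a partition that contradicts as few labels as possible. If all pairs are labeled, the problem has a constant-factor approximation. If arbitrary pairs may be missing, the best known polynomial-time ratio is $O(\log n)$, and every constant ratio is Unique-Games hard.

We show that it suffices to control the pairs \emph{inside} the clusters of an optimal solution. Nothing is assumed about the other pairs. We give a deterministic polynomial-time algorithm for edge-weighted graphs whose ratio is at most a constant times the largest multicut flow-cut gap of a subgraph induced by one optimal cluster. Its ratio is also constant when these subgraphs are spectral expanders. More generally, it is $O(\log(2r)/\lambda)$ when the $(r+1)$-st smallest eigenvalue of each of their normalized Laplacians is at least $\lambda$. Allowing $k$ exceptional vertices in every cluster adds only $O(\log(k+1))$ to these bounds.

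For unweighted graphs and a given $k$, we obtain a randomized $802$-approximation in $2^{O(k)}\cdot\poly(n)$ time, provided that every cluster of some optimal solution induces a subgraph of independence number at most $k$. Zhou, Zhang and Guo obtained an FPT constant-factor approximation when few vertices cover the missing edges of the whole graph. We need this only within each optimal cluster.

\keywords{Correlation clustering \and Multicut \and Clustering with partial information \and Parameterized approximation \and Expanders.}
\end{abstract}

\section{Introduction}

Correlation Clustering, due to Bansal, Blum and Chawla~\cite{BBC}, is a basic model for grouping items from pairwise judgments. Each edge of the input graph is labeled $\langle+\rangle$ (similar) or $\langle-\rangle$ (dissimilar). A partition of the vertices makes a mistake on every $\langle+\rangle$ edge that it cuts and on every $\langle-\rangle$ edge that it does not cut. The task is to minimize the number, or the total weight, of the mistakes.

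On complete unweighted graphs, the problem is APX-hard~\cite{CGW} and has a constant-factor approximation~\cite{BBC}. The factor was lowered to $4$ by Charikar, Guruswami and Wirth~\cite{CGW}, to $2.5$ by Ailon, Charikar and Newman~\cite{ACN}, and to $2.06$ by Chawla et al.~\cite{CMSY}. Stronger relaxations then gave $1.994+\varepsilon$~\cite{CLN} and $1.485+\varepsilon$~\cite{Cao}. A recent preprint of Azizeddin and Kipouridis~\cite{AK} gets slightly below $4/3$.

In practice, most pairs are never compared. With missing edges, the problem is equivalent to Multicut~\cite{CGW,DEFI}. The best known polynomial-time ratio is $O(\log n)$, and no constant is possible under the Unique Games Conjecture~\cite{CKKRS}. This has led to a search for conditions under which missing edges do no harm. Constant ratios are known for graphs that exclude a fixed minor~\cite{DEFI} and for complete multipartite graphs~\cite{CMSY}. Other work assumes that the errors are random~\cite{MMV15} or that the missing edges are random~\cite{Rao}. The structure of the missing edges has also been used for kernelization~\cite{Bod,GK}. Zhou, Zhang and Guo~\cite{ZZG} measure the ``distance from approximability'' by the number $k$ of vertices needed to cover all missing edges, and they give a $76057.3$-approximation in $2^{O(k^3)}\cdot\poly(n)$ time.

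Each of these conditions restricts the whole input. Consider, however, data with many clusters in which mainly plausible matches have been compared. Each cluster may be well observed, while the pattern between the clusters is arbitrary and the parameter of~\cite{ZZG} is close to $n$. If no missing edge lies inside an optimal cluster, we can label all missing edges $\langle-\rangle$ and solve the complete instance. A few missing edges per cluster already defeat this method. For disjoint positive paths on four vertices the optimum is zero, but every optimal solution of the completed instance cuts every path.

\textbf{Our contributions.}
We show that the distance from approximability can be measured one optimal cluster at a time. For a vertex set $C$, let $G[C]$ be the graph of all labeled pairs inside $C$, with the labels ignored. Our algorithms do not know the clusters, and we assume nothing about the pairs between them.

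Our main result (Theorem~\ref{thm:poly}) is a deterministic polynomial-time algorithm for graphs with positive integer weights. Its ratio is at most $50\max_C\gamma(G[C])$, where $C$ ranges over the clusters of any one optimal solution. The quantity $\gamma$, defined in Section~2, is at most the multicut flow-cut gap and can be much smaller. This gives the following ratios.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Condition on $G[C]$ for every optimal cluster $C$ & Ratio\\
\hline
spectral gap at least $\lambda$ & $O(1/\lambda)$\\
$(r+1)$-st normalized Laplacian eigenvalue at least $\lambda$ & $O(\log(2r)/\lambda)$\\
no $K_h$ minor & $O(\log h)$\\
unweighted, with independence number at most $\alpha$ & $O(\log(2\alpha))$\\
one of the above after deleting $k$ vertices of $C$ & add $O(\log(k+1))$\\
mistakes incident with $C$ have weight at most $t$ & $O(\log(t+2))$\\
\hline
\end{tabular}
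\end{center}
For example, if the comparisons inside each optimal cluster form a $3$-regular expander, we obtain a constant ratio, although almost all pairs may be missing. Different clusters may satisfy different conditions. In fact, each cluster pays its own factor, and only on its own mistakes. The bound holds against every clustering, such as a ground truth with adversarial errors, and it carries over to Multicut.

Our second result (Theorem~\ref{thm:fpt}) removes the logarithm for dense clusters. For an unweighted graph and a given $k$, a randomized algorithm finds an $802$-approximation in $2^{O(k)}\cdot\poly(n)$ time, provided that every cluster $C$ of some optimal solution satisfies
\[
\sum_{v\in C}\frac{1}{1+\deg_{G[C]}(v)}\le k .
\]
This holds if $G[C]$ has independence number at most $k$. In particular, it holds if fewer than $k$ vertices cover the missing edges of $G[C]$. Thus the global parameter of~\cite{ZZG} is replaced by a local one, and both the ratio and the running time improve, at the cost of randomization.

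We use several known ideas. Uniform metric labeling~\cite{KT} was applied to Multicut by Chekuri and Madan~\cite{CM}, and to computing metric decompositions by Krauthgamer and Roughgarden~\cite{KR}. Lee~\cite{Lee} obtained a ratio logarithmic in the size of the pieces for partitioning a graph into small pieces. Eigenvalues of the \emph{input} graph were used to round semidefinite programs in~\cite{AKKSTV,BRS,GS}. Closest to our spectral bound is the work of Makarychev, Makarychev and Vijayaraghavan~\cite{MMV12} on balanced cuts and small sets that contain a planted expander. Our exchange argument resembles the cluster insertion step of~\cite{Comb}. The FPT algorithm builds on Pivot~\cite{ACN} and on random contraction~\cite{GNT,KKT}. To our knowledge, the cluster-by-cluster guarantee is new.

\section{Preliminaries}

Let $G=(V,E)$ be a simple graph on $n$ vertices. The edges are split into the positive edges $E^+$ and the negative edges $E^-$. Every edge $uv$ has a positive integer weight $w(u,v)$, and $w(E')$ is the total weight of an edge set $E'$. We call $G$ unweighted if all weights are $1$. The sets $N^+(v)$ and $N^-(v)$ contain the positive and the negative neighbors of $v$, and $N^+[v]=N^+(v)\cup\{v\}$. For $A\subseteq V$, let $\delta^+(A)$ be the set of positive edges with exactly one end in $A$, and let $E^-(A)$ be the set of negative edges with both ends in $A$. We write $H_s=\sum_{j=1}^{s}1/j$.

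A clustering $\cC$ is a partition of $V$, and $m(\cC)$ is the weight of its mistakes. For $C\subseteq V$, set
\[
\mu(C)=w(\delta^+(C))+2w(E^-(C)).
\]
Every mistake is counted once at each of its ends, so $\sum_{C\in\cC}\mu(C)=2m(\cC)$.

Let $F$ be a weighted graph without labels and let $d$ be a pseudometric on $V(F)$. We write $d(F)=\sum_{uv\in E(F)}w(u,v)d(u,v)$. A partition of $V(F)$ is \emph{$d$-small} if every part has diameter less than $1$. Its \emph{cut weight} is the weight of the edges between different parts. The pseudometric has \emph{negative type} if $d(u,v)=\|y_u-y_v\|^2$ for some Euclidean vectors $y_v$.

The \emph{gap} $\gamma(F)$ is the least $\gamma\ge1$ such that, for every pseudometric $d$ of negative type, some $d$-small partition has cut weight at most $\gamma\cdot d(F)$. It is at most the multicut flow-cut gap of $F$, that is, the worst ratio between an integral and a fractional minimum multicut in $F$, with capacities $w$, over all choices of terminal pairs. Indeed, $d$ is a fractional multicut for the pairs at distance at least $1$, and the components left by an integral multicut form a $d$-small partition.

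Let $A$ and $\Delta$ be the weighted adjacency and degree matrices of $F$ on its $N$ non-isolated vertices. The normalized Laplacian $L=I-\Delta^{-1/2}A\Delta^{-1/2}$ has eigenvalues $0=\lambda_1(F)\le\dots\le\lambda_N(F)\le2$. We set $\lambda_j(F)=2$ for $j>N$. The spectral gap is $\lambda_2(F)$.

For a nonempty unweighted graph $F$, let
\[
\kappa(F)=\sum_{v\in V(F)}\frac{1}{1+\deg_F(v)}\ \ge\ 1 .
\]
By the Caro--Wei bound~\cite{AS}, $\kappa(F)$ is at most the independence number of $F$. Hence $\kappa(F)\le k+1$ if $k$ vertices cover the missing edges of $F$.

\section{A Polynomial-Time Approximation Algorithm}

The plan is as follows. We first list candidate sets, and then use metric labeling to choose a clustering in which every cluster lies in a candidate. In the analysis, we cut each cluster of an arbitrary clustering into parts that fit into candidates. This step need not be algorithmic, so it can exploit the structure of a cluster that the algorithm never sees.

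\subsection{Select Clusters from Candidate Sets}

For $u\in B\subseteq V$, let $a(u,B)=\frac12\sum_{v\in N^-(u)\cap B}w(u,v)$. Let $\cB$ be a family of vertex sets, called \emph{candidates}. We say that $\cB$ \emph{covers $C$ at price $P$} if there are a partition of $C$ and a set $B_Q\supseteq Q$ for each part $Q$ such that the following hold. Each $B_Q$ is a candidate or a single vertex, and
\[
w(\text{positive edges between different parts})+\sum_Q\sum_{u\in Q}a(u,B_Q)\le P .
\]

In Uniform Metric Labeling, every vertex of a weighted graph receives one label from a given list. We pay a given nonnegative cost for each vertex and its label, plus the weight of the edges whose ends receive different labels. Kleinberg and Tardos~\cite{KT} gave a deterministic $2$-approximation that runs in polynomial time, also when the list of labels is part of the input.

\medskip
\noindent\textbf{Algorithm \texttt{select}}: choosing clusters from candidate sets.

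Input: a labeled graph $G$ and a family $\cB$ of vertex sets.

Output: a clustering of $G$.
\begin{enumerate}
\item Add to $\cB$ all single vertices and the vertex sets of all connected components of $(V,E^+)$.
\item Form a labeling instance on $(V,E^+)$ with label set $\cB$. Giving $u$ the label $B$ costs $a(u,B)$ if $u\in B$, and $2w(E^+)+1$ otherwise.
\item Compute a $2$-approximate labeling and return its label classes.
\end{enumerate}

\begin{lemma}\label{lem:select}
Let $\cC$ be a clustering, and suppose that $\cB$ covers each $C\in\cC$ with $\mu(C)\ge1$ at price $P(C)$. Then the mistakes of the output of \textup{\texttt{select}} have weight at most
\[
\sum_{C\in\cC:\ \mu(C)\ge1}\bigl(\mu(C)+2P(C)\bigr).
\]
They always have weight at most $2w(E^+)$.
\end{lemma}

\begin{proof}
Giving each $u$ the label $\{u\}$ costs $w(E^+)$. So the computed labeling costs at most $2w(E^+)$, and every vertex belongs to its label. If $Z$ is the class of label $B$, then $w(E^-(Z))\le\sum_{u\in Z}a(u,B)$. Hence the weight of the mistakes is at most the cost of the labeling.

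A cluster with $\mu(C)=0$ is a union of components of $(V,E^+)$ and contains no negative edge. After Step~1, it is therefore covered at price $0$. Now give each part $Q$ of each cluster the label $B_Q$. This labeling costs at most $\frac12\sum_C w(\delta^+(C))+\sum_C P(C)$, and the computed one costs at most twice as much. \qed
\end{proof}

\subsection{Bound the Gap of a Single Cluster}

We start from the random partition of C\u{a}linescu, Karloff and Rabani~\cite{CKR}, and include its short analysis.

\begin{lemma}\label{lem:ckr}
Let $d$ be a pseudometric on a weighted graph $F$, and let $T\subseteq V(F)$. There are disjoint sets of diameter less than $1$ whose union contains every vertex within distance $1/4$ of $T$, and such that the edges leaving these sets have total weight at most $4H_{|T|}\,d(F)$.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $[1/4,1/2)$, and order $T$ at random. In this order, each $p\in T$ takes all remaining vertices within distance $\theta$ of $p$.

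An edge $uv$ leaves a set only if the first center within distance $\theta$ of $\{u,v\}$ reaches just one of $u$ and $v$. Sort the centers by their distance to $\{u,v\}$. For the $j$-th center to play this role, $\theta$ must lie in an interval of length at most $d(u,v)$, and the center must precede the $j-1$ closer ones in the random order. This has probability at most $4d(u,v)/j$. Summing over $j$ and over the edges bounds the expected weight, so some outcome is as required. \qed
\end{proof}

The next bound is the reason for using pseudometrics of negative type. It fails for the flow-cut gap, which is $\Theta(\log N)$ on constant-degree expanders. As in proofs of higher-order Cheeger inequalities~\cite{LOT}, we use that a subspace of small dimension cannot be close to many almost orthogonal vectors.

\begin{lemma}\label{lem:spectral}
If $r\ge1$ is an integer and $\lambda_{r+1}(F)>0$, then
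\[
\gamma(F)\le\frac{32\ln(4r)}{\lambda_{r+1}(F)} .
\]
\end{lemma}

\begin{proof}
Isolated vertices can form their own parts, so we ignore them. Let $d$ have negative type, and set $\lambda=\lambda_{r+1}(F)$ and $\beta=4\ln(4r)$. The Gaussian kernel is positive semidefinite. Hence there are unit vectors $\psi_v$ with $\langle\psi_u,\psi_v\rangle=e^{-\beta d(u,v)}$. They satisfy $\|\psi_u-\psi_v\|^2\le2\beta d(u,v)$.

Let $Y$ be the matrix with rows $\sqrt{\deg(v)}\,\psi_v$, where degrees are weighted. Let $\Pi$ be the orthogonal projection onto the span of the first $\min\{r,N\}$ eigenvectors of $L$. Since $L\succeq\lambda(I-\Pi)$, the Frobenius norm of $(I-\Pi)Y$ satisfies
\[
\lambda\|(I-\Pi)Y\|^2\le\mathrm{tr}(Y^{\top}LY)=\sum_{uv\in E(F)}w(u,v)\|\psi_u-\psi_v\|^2\le2\beta\,d(F).
\]
The rows of $\Pi Y$ span a space $S$ of dimension at most $r$. Therefore
\[
\sum_v\deg(v)\,\mathrm{dist}(\psi_v,S)^2\le2\beta\,d(F)/\lambda .
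\]
Call $v$ an \emph{outlier} if $\mathrm{dist}(\psi_v,S)^2>1/2$. The outliers have total degree at most $4\beta\,d(F)/\lambda$.

Let $T$ be a maximal set of non-outliers with pairwise distances greater than $1/4$. The Gram matrix of $(\psi_p)_{p\in T}$ has off-diagonal entries in $[0,1/(4r)]$, so its largest eigenvalue is at most $1+|T|/(4r)$. For an orthonormal basis $(e_i)$ of $S$, we obtain
\[
\frac{|T|}{2}\le\sum_i\sum_{p\in T}\langle\psi_p,e_i\rangle^2\le r\Bigl(1+\frac{|T|}{4r}\Bigr).
\]
Hence $|T|\le4r$.

Take the sets of Lemma~\ref{lem:ckr} for $T$. They contain all non-outliers, by the maximality of $T$. Make each remaining vertex a part of its own. This partition is $d$-small and has cut weight at most $(4H_{4r}+16\ln(4r)/\lambda)\,d(F)$. Finally, $4H_{4r}\le8\ln(4r)\le16\ln(4r)/\lambda$, because $\lambda\le2$. \qed
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $F$ be a weighted graph.
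\begin{enumerate}
\item For every $X\subseteq V(F)$, we have $\gamma(F)\le\gamma(F-X)+4H_{|X|}$.
\item If $F$ has no $K_h$ minor, where $h\ge2$, then $\gamma(F)=O(\log h)$.
\item If $F$ is nonempty and unweighted, then $\gamma(F)\le64\ln(32\kappa(F))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take the sets of Lemma~\ref{lem:ckr} for $T=X$. Split the remaining vertices according to a $d$-small partition of $F-X$ of cut weight at most $\gamma(F-X)\,d(F)$.

The second claim follows from the padded decompositions of Conroy and Filtser~\cite{CF}. They imply that a $K_h$-minor-free graph with edge lengths has a random partition into sets of shortest-path diameter at most $1/2$, in which an edge of length $\ell$ is cut with probability $O(\log h)\cdot\ell$. Apply this with the lengths $d(u,v)$, after contracting the edges of length zero. Shortest-path distances dominate $d$, so the partition is $d$-small.

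For the third claim, the squared eigenvalues of $I-L$ sum to
\[
\sum_{uv\in E(F)}\frac{2}{\deg(u)\deg(v)}\le\sum_{uv\in E(F)}\Bigl(\frac1{\deg(u)^2}+\frac1{\deg(v)^2}\Bigr)=\sum_{v:\ \deg(v)\ge1}\frac1{\deg(v)}\le2\kappa(F).
\]
So at most $r=\lfloor8\kappa(F)\rfloor$ eigenvalues of $I-L$ exceed $1/2$. Thus $\lambda_{r+1}(F)\ge1/2$, and Lemma~\ref{lem:spectral} applies. \qed
\end{proof}

The last bound needs no structure, but it depends on the total length.

\begin{lemma}\label{lem:short}
Let $F$ have positive integer weights, and let $d$ be a pseudometric with $8d(F)\le s$ for an integer $s$. Then some $d$-small partition has cut weight at most $4H_s\,d(F)$.
\end{lemma}

\begin{proof}
We treat each connected component $F'$ separately. Let $T$ be a maximal set of its vertices with pairwise distances greater than $1/4$. If $|T|=1$, then $F'$ has diameter at most $1/2$, and we keep it whole. Otherwise, walk around a spanning tree of $F'$. This closed walk visits all of $T$ and has length at most $2d(F')$, because all weights are at least $1$. Hence $|T|\le8d(F')\le s$. The sets of Lemma~\ref{lem:ckr} for $F'$ and $T$ partition $V(F')$ with cut weight at most $4H_s\,d(F')$. \qed
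\end{proof}

\subsection{Cover Each Cluster by Balls}

The candidates are balls in a solution of the following semidefinite program. Its variable is a symmetric matrix $X$ indexed by $V$, and $d(u,v)$ stands for $1-X_{uv}$.
\begin{align*}
\text{minimize}\quad&\sum_{uv\in E^+}w(u,v)\,d(u,v)+\sum_{uv\in E^-}w(u,v)\,(1-d(u,v))\\
\text{subject to}\quad&X\succeq0,\quad X_{vv}=1,\quad X_{uv}\ge0,\\
&d(u,z)\le d(u,v)+d(v,z)\qquad\text{for all }u,v,z\in V.
\end{align*}
If $X$ is the Gram matrix of vectors $x_v$, then $d(u,v)=\frac12\|x_u-x_v\|^2$. So $d$ is a pseudometric of negative type. In the off-diagonal coordinates, the feasible region contains a ball of radius $1/(8n)$ around the point whose entries are all $1/4$. The ellipsoid method therefore finds, in polynomial time, a feasible rational solution whose value exceeds the optimum by at most $1$~\cite{GLS}. We fix such a solution.

\medskip
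\noindent\textbf{Algorithm \texttt{ball\_CC}}: clustering a weighted general graph.

Input: a labeled graph $G$ with positive integer weights.

Output: a clustering of $G$.
\begin{enumerate}
\item Solve the semidefinite program within additive error $1$, obtaining $d$.
\item For each $v\in V$, set $B_v=\{u\in V: d(u,v)\le1/3\}$.
\item Return \texttt{select}$(G,\{B_v:v\in V\})$.
\end{enumerate}

Although the program optimizes one global sum, its solution is cheap on every vertex set that would be cheap as a cluster.

\begin{lemma}\label{lem:exchange}
For every $C\subseteq V$,
\[
d(G[C])\le\mu(C)+1\quad\text{and}\quad\sum_{u\in C}\ \sum_{v\in N^-(u)}w(u,v)(1-d(u,v))\le2(\mu(C)+1).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the contribution to the objective of the edges with at least one end in $C$. Change $X_{uv}$ to $1$ if $u,v\in C$, and to $0$ if exactly one of $u,v$ is in $C$. The new matrix is block diagonal and positive semidefinite. The triangle inequalities still hold, since a triple that meets both $C$ and $V\setminus C$ has two distances equal to $1$.

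In the new solution, the edges with an end in $C$ contribute $w(\delta^+(C))+w(E^-(C))$, and all other edges contribute as before. Therefore
\[
\sigma\le w(\delta^+(C))+w(E^-(C))+1 .
\]
The first claim follows from $d(G[C])\le\sigma+w(E^-(C))$. The sum in the second claim is at most $2\sigma$. \qed
\end{proof}

For a nonempty set $C\subseteq V$, define
\[
\rho(C)=\min\{\gamma(G[C]),\ 4H_{48\mu(C)}\}.
\]
If $\mu(C)\ge1$, then $\rho(C)\ge1$.

\begin{lemma}\label{lem:balls}
The balls $B_v$ cover every $C$ with $\mu(C)\ge1$ at price $12\rho(C)\mu(C)$.
\end{lemma}

\begin{proof}
The pseudometric $3d$ has negative type, and $3d(G[C])\le6\mu(C)$ by Lemma~\ref{lem:exchange}. By the definition of $\gamma$ or by Lemma~\ref{lem:short}, the graph $G[C]$ has a $3d$-small partition of cut weight at most $6\rho(C)\mu(C)$.

Each part $Q$ has $d$-diameter less than $1/3$. So $Q$ lies in the ball around any of its vertices, and we take one such ball as $B_Q$. Any two vertices $u,v\in B_Q$ satisfy $1-d(u,v)\ge1/3$. Hence
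\[
\sum_Q\sum_{u\in Q}a(u,B_Q)\le\frac32\sum_{u\in C}\ \sum_{v\in N^-(u)}w(u,v)(1-d(u,v))\le6\mu(C),
\]
again by Lemma~\ref{lem:exchange}. Adding the two bounds proves the claim. \qed
\end{proof}

Lemmas~\ref{lem:select} and~\ref{lem:balls}, together with $\sum_{C\in\cC}\mu(C)=2m(\cC)$, prove the main theorem.

\begin{theorem}\label{thm:poly}
On a labeled graph with positive integer weights, \textup{Algorithm \texttt{ball\_CC}} runs in deterministic polynomial time. Its output $\mathcal{A}$ satisfies
\[
m(\mathcal{A})\ \le\ 25\sum_{C\in\cC}\rho(C)\,\mu(C)\ \le\ 50\max_{C\in\cC}\gamma(G[C])\cdot m(\cC)
\]
for every clustering $\cC$.
\end{theorem}

All rows of the table in Section~1 follow by taking $\cC$ to be optimal and applying Lemmas~\ref{lem:spectral} and~\ref{lem:gaps}. The last row uses the second term in the definition of $\rho$.

The theorem also applies to Multicut with integer capacities. First delete the edges that join a terminal pair, since every solution contains them. Label the other edges $\langle+\rangle$, and join each terminal pair by a negative edge of weight $2w(E^+)+1$. By Lemma~\ref{lem:select}, the output separates all pairs. Its ratio is at most $50\max_C\gamma(G[C])$, where $C$ ranges over the components left by an optimal multicut.

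\section{An FPT Constant-Factor Approximation Algorithm}

In this section $G$ is unweighted. We write $D(v)=|N^+(v)|$ and $\vol(Z)=\sum_{v\in Z}D(v)$. Making every vertex of $Z$ a part of its own cuts at most $\vol(Z)$ positive edges.

We produce further candidates in two steps. First, we grow a random forest such that a cluster with $\kappa\le k$ is close to a union of $O(k)$ trees. Second, we merge trees along random edges. With probability $2^{-O(k)}$, no merge crosses the boundary of this union, and few edges inside it are left between different merged sets.

\subsection{Grow a Random Forest}

Step~2(b) below is a step of Pivot~\cite{ACN}. Step~2(a) ensures that a vertex still has many available neighbors whenever it takes part in such a step.

\medskip
\noindent\textbf{Algorithm \texttt{grow\_forest}}: grouping the vertices into trees.

Input: an unweighted labeled graph $G$.

Output: a rooted spanning forest of $(V,E^+)$.
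\begin{enumerate}
\item Set $U=V$.
\item While $U\ne\emptyset$, do the following.
\begin{enumerate}
\item If some $v\in U$ with $D(v)\ge1$ has at least $\frac23D(v)$ positive neighbors outside $U$, take the first such $v$ in a fixed order. Choose its parent uniformly among these neighbors, and remove $v$ from $U$. We call $v$ \emph{absorbed}.
\item Otherwise, draw $p\in U$ uniformly and make it a root. Make $p$ the parent of all vertices of $N^+(p)\cap U$, which we call \emph{captured}. Remove $p$ and these vertices from $U$.
\end{enumerate}
\end{enumerate}

For $Z\subseteq V$, let $\widehat Z$ be the union of the vertex sets of the trees whose roots lie in $Z$.

\begin{lemma}\label{lem:forest}
For every fixed $Z\subseteq V$, the expected number of roots in $Z$ is at most $3\sum_{v\in Z}1/(1+D(v))$, and
\[
\mathbb{E}\bigl[\vol(Z\triangle\widehat Z)\bigr]\le27\,|\delta^+(Z)| .
\]
\end{lemma}

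\begin{proof}
Fix a vertex $v$. Whenever Step~2(b) is executed with $v\in U$, we have $|N^+[v]\cap U|\ge(1+D(v))/3$, since Step~2(a) does not apply. At most one such execution draws a vertex of $N^+[v]$, because $v$ then leaves $U$. Given the history and given that an execution does so, the drawn vertex is uniform in $N^+[v]\cap U$. Hence, for every $p\in N^+[v]$,
\begin{equation}\label{eq:draw}
\Pr[\,p\text{ is drawn while }v\in U\,]\le\frac{3}{1+D(v)} .
\end{equation}
Taking $p=v$ proves the first claim.

Define the \emph{load} of the forest edge from $v$ to its parent as the volume of the subtree rooted at $v$. Edges outside the forest have load $0$. If $u\in Z\triangle\widehat Z$, then the path from $u$ to its root uses an edge of $\delta^+(Z)$. So $\vol(Z\triangle\widehat Z)$ is at most the total load of $\delta^+(Z)$. It remains to show that each positive edge has expected load at most $27$.

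Condition on the sequence of roots. It determines the order of removal and which vertices are absorbed or captured. The parents of the absorbed vertices remain independent. An absorbed vertex $u$ chooses uniformly among $b(u)\ge\frac23D(u)$ neighbors. Let $\ell(v)$ be the conditional expected volume of the subtree rooted at $v$. If $v$ is not a root, all its children are absorbed, and so
\[
\ell(v)=D(v)+\sum_u\frac{\ell(u)}{b(u)} ,
\]
where $u$ ranges over the absorbed positive neighbors of $v$ that are removed after $v$.

We claim that $\ell(v)\le2D(v)$ for every absorbed $v$, and hence $\ell(v)/b(v)\le3$. This follows by induction in the reverse order of removal: the sum has at most $D(v)/3$ terms, and each is at most $3$. For a captured $v$, the sum has at most $D(v)$ terms, so $\ell(v)\le4D(v)$.

Now consider a positive edge. Only the end that is removed later can use it as an absorbed vertex, and this contributes at most $3$ to the expected load. Each end $v$ is captured by the other end with probability at most $3/(1+D(v))$, by~\eqref{eq:draw}. This contributes at most $12$ for each end. The total is at most $27$. \qed
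\end{proof}

\subsection{Merge and Trim the Trees}

The integer $c$ in the next algorithm is a guess for $\mu(C)$. Step~3 removes vertices that would bring too many negative edges into a candidate.

\medskip
\noindent\textbf{Algorithm \texttt{merge\_trees}}: producing random candidates.

Input: an unweighted labeled graph $G$ and positive integers $k$ and $c$.

Output: a family of vertex sets.
\begin{enumerate}
\item Run \texttt{grow\_forest}$(G)$.
\item Mark each positive edge independently with probability $q=k/(k+c)$. The forest edges and the marked edges together form a graph on $V$. Call the vertex sets of its connected components \emph{groups}.
\item For each group $K$, greedily choose a maximal set $M_K\subseteq E^-(K)$ such that each $v\in K$ lies on at most $D(v)$ edges of $M_K$. Let $S_K$ consist of the vertices $v\in K$ that lie on exactly $D(v)$ of them, and set $A_K=K\setminus S_K$.
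\item Return the sets $A_K$.
\end{enumerate}

\begin{lemma}\label{lem:merge}
Let $C\subseteq V$ satisfy $\kappa(G[C])\le k$ and $\mu(C)=c\ge1$. With probability at least $e^{-82k}/6$, the output of \textup{\texttt{merge\_trees}}$(G,k,c)$ covers $C$ at price $200c$.
\end{lemma}

\begin{proof}
Let $C_0=\{v\in C: D(v)<|N^-(v)\cap C|\}$ and $Z=C\setminus C_0$. Then
\[
\vol(C_0)\le2|E^-(C)|\le c\quad\text{and}\quad|\delta^+(Z)|\le|\delta^+(C)|+\vol(C_0)\le c .
\]
Each $v\in Z$ has degree at most $2D(v)$ in $G[C]$, so $\sum_{v\in Z}1/(1+D(v))\le2k$. By Lemma~\ref{lem:forest} and Markov's inequality, with probability at least $1/3$ the set $\widehat Z$ consists of at most $18k$ trees and $\vol(Z\triangle\widehat Z)\le81c$. Fix such a forest. Then $|\delta^+(\widehat Z)|\le82c$.

\emph{The marks.} No edge of $\delta^+(\widehat Z)$ is marked with probability at least
\[
(1-q)^{82c}=(1+k/c)^{-82c}\ge e^{-82k}.
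\]
For the edges inside $\widehat Z$, we use the sampling argument of Karger, Klein and Tarjan~\cite{KKT}. Start from the trees of $\widehat Z$. Reveal the marks of the positive edges inside $\widehat Z$ one at a time, and merge along the marked ones. Call an edge \emph{open} if its ends are in different components when it is revealed. At most $18k$ open edges are marked, and each open edge is marked with probability $q$, whatever happened before. So the expected number of unmarked open edges is at most $18k(1-q)/q=18c$.

Every positive edge between two of the final components is open and unmarked. With probability at least $1/2$, there are thus at most $36c$ such edges. This event is independent of the marks on $\delta^+(\widehat Z)$. Altogether, with probability at least $e^{-82k}/6$, the forest is as above, $\widehat Z$ is a union of groups, and at most $36c$ positive edges run between these groups. Assume that this happens.

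\emph{The trimming.} Let $K\subseteq\widehat Z$ be a group. By maximality, $M_K$ contains $E^-(A_K)$. Also, $\vol(S_K)$ is the number of incidences between $S_K$ and $M_K$. Hence $|E^-(A_K)|+\vol(S_K)\le2|M_K|$. At most $\vol(K\setminus Z)$ edges of $M_K$ have an end outside $Z$, and the others belong to $E^-(C)$. Summing over these groups gives
\begin{equation}\label{eq:trim}
\sum_{K\subseteq\widehat Z}\bigl(|E^-(A_K)|+\vol(S_K)\bigr)\le2|E^-(C)|+2\vol(\widehat Z\setminus Z).
\end{equation}

\emph{The price.} For each group $K\subseteq\widehat Z$, take $Z\cap A_K$, if nonempty, as a part with candidate $A_K$. The costs $a(u,A_K)$ of its vertices sum to at most $|E^-(A_K)|$. Every other vertex of $C$ forms a part of its own and has cost $0$. Such a vertex lies in $C_0$, in $Z\setminus\widehat Z$, or in one of the sets $S_K$. By~\eqref{eq:trim}, the price is at most
\[
36c+\vol(C_0)+\vol(Z\setminus\widehat Z)+2|E^-(C)|+2\vol(\widehat Z\setminus Z)\le38c+2\cdot81c=200c .
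\]
This completes the proof. \qed
\end{proof}

\noindent\textbf{Algorithm \texttt{forest\_CC}}: clustering an unweighted general graph.

Input: an unweighted labeled graph $G$ and a positive integer $k$.

Output: a clustering of $G$.
\begin{enumerate}
\item Let $\cB$ be the family of balls computed by \texttt{ball\_CC}.
\item For each $c\in\{1,\dots,n^2\}$, run \texttt{merge\_trees}$(G,k,c)$ independently $\lceil12ne^{82k}\rceil$ times, and add all returned sets to $\cB$.
\item Return \texttt{select}$(G,\cB)$.
\end{enumerate}

\begin{theorem}\label{thm:fpt}
On an unweighted labeled graph, \textup{Algorithm \texttt{forest\_CC}} runs in $2^{O(k)}\cdot\poly(n)$ time. With probability at least $1-2^{-n}$, its output $\mathcal{A}$ satisfies
\[
m(\mathcal{A})\ \le\ 401\sum_{C\in\cC:\ \kappa(G[C])\le k}\mu(C)\ +\ 25\sum_{C\in\cC:\ \kappa(G[C])>k}\rho(C)\,\mu(C)
\]
for every clustering $\cC$. In particular, $\mathcal{A}$ is then an $802$-approximation if some optimal clustering has $\kappa(G[C])\le k$ for all of its clusters.
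\end{theorem}

\begin{proof}
There are $2^{O(k)}\cdot\poly(n)$ candidates, and \texttt{select} is polynomial in their number and in $n$. This gives the running time.

Every set $C$ has $\mu(C)\le n^2$. Fix $C$ with $\mu(C)\ge1$ and $\kappa(G[C])\le k$. By Lemma~\ref{lem:merge}, the runs with $c=\mu(C)$ all fail to cover $C$ at price $200\mu(C)$ with probability at most $e^{-2n}$. There are at most $2^n$ sets $C$, and $2^ne^{-2n}\le2^{-n}$. So all of them are covered at this price with probability at least $1-2^{-n}$. The other clusters with $\mu(C)\ge1$ are covered by the balls, by Lemma~\ref{lem:balls}. Lemma~\ref{lem:select} now gives the bound, and $\sum_{C\in\cC}\mu(C)=2m(\cC)$ gives the ratio. \qed
\end{proof}

The value $k$ is chosen by the user, and the algorithm does not test the condition on the clusters. The choice $k=O(\log n)$ keeps the running time polynomial. If $k_0$ vertices cover all missing edges of $G$, as in~\cite{ZZG}, then $k=k_0+1$ satisfies the condition for every cluster.

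\section{Conclusion}

The approximation ratio for Correlation Clustering on general graphs can be bounded in terms of the subgraphs induced by the optimal clusters alone. In polynomial time the ratio is constant when these subgraphs are expanders or exclude a fixed minor. For unweighted graphs it is an absolute constant in randomized FPT time when their independence numbers are bounded by the parameter.

Several questions remain. The bound $O(\log(2r)/\lambda)$ becomes $O(\log n)$ for $r=n$, so a sublogarithmic dependence on $r$ in polynomial time would improve the ratio for Multicut. We do not know whether the logarithm can be removed in time FPT in $r$, as Theorem~\ref{thm:fpt} does for $\kappa$. The same question arises for clusters that become planar after deleting $k$ vertices. Finally, we have not optimized the constant $802$. It would be interesting to bring it close to the ratios for complete graphs, and to derandomize the FPT algorithm.

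\end{document}
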